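\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{theorem}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Short Proof of Statistical Guarantees for Distributionally Robust Optimization with Optimal Transport and OT-Regularized Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
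We give a short proof of the concentration inequalities of Birrell and Shen for distributionally robust optimization (DRO) over optimal transport (OT) and OT-regularized $f$-divergence neighborhoods. In the OT case, the dual losses are pointwise ordered by the Lagrange multiplier, so they can be covered by sorting them according to their means. The $f$-divergence case then reduces to the OT case: its dual loss is a mixture of hinge functions, and hinge functions commute with the $c$-transform. The argument involves no splitting of the range of the multiplier, no Taylor expansion, and no derivative estimate in the multiplier. It recovers the original inequalities with their stated constants. It also needs fewer hypotheses, covers every cost function that vanishes on the diagonal in the OT case, and removes a factor $\sqrt{\log n}$ from the $f$-divergence rate.
\end{abstract}

\section{Introduction}

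In distributionally robust optimization (DRO), a model $\theta$ is judged by its largest expected loss over a neighborhood $\mathcal{U}(P)$ of the data distribution, so that training means solving
\begin{align}\label{eq:DRO}
\inf_{\theta\in\Theta}\sup_{Q\in\mathcal{U}(P)}E_Q[\cL_\theta]\,.
\end{align}
A neighborhood defined by an optimal transport (OT) cost $C$ lets an adversary move the samples, as in the adversarial training methods of \cite{Madry,Bui}. Birrell and Ebrahimi \cite{BE} let the adversary reweight the samples as well, by using the OT-regularized $f$-divergence
\begin{align}\label{eq:Dfc}
D_f^c(Q\|P)\coloneqq\inf_{\eta}\{D_f(\eta\|P)+C(\eta,Q)\}\,,
\end{align}
where $\eta$ ranges over probability measures.

In practice $P$ is replaced by the empirical measure $P_n$ of a sample. Birrell and Shen \cite{BS} bounded the resulting error for both types of neighborhood (their Theorems 3.8 and 4.3) and deduced guarantees for empirical risk minimization, or ERM (their Theorems 3.10 and 4.9). The obstacle is the multiplier $\lambda$ in the dual of \eqref{eq:DRO}. It ranges over all of $(0,\infty)$, and for \eqref{eq:Dfc} it also appears in a denominator. Most of the proof in \cite{BS} consists of estimates on how fast the dual losses change with $\lambda$.

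We show that these estimates can be avoided. Our contributions are as follows.
\begin{enumerate}
\item We prove the OT inequality from the fact that the dual losses decrease in $\lambda$; see Theorem \ref{thm:OT}. The cost function may be unbounded, and the loss need not be continuous.
\item We deduce the OT-regularized $f$-divergence inequality from the OT inequality, applied to the losses $(\cL_\theta-v)_+$; see Theorem \ref{thm:f}. The reduction consists of two short deterministic lemmas, and is the main simplification.
\end{enumerate}
Appendix \ref{app:constants} checks that all four theorems of \cite{BS} follow exactly as stated there.

\subsection{Comparison with Related Works}

The closest work is \cite{BS}, and we know of no other proof of its theorems. For OT-DRO, that proof finds the limit of the dual loss as $\lambda\to\infty$, with a rate (Lemma 3.3), and puts a grid on the remaining values of $\lambda$ (Lemma 3.6). For \eqref{eq:Dfc}, it cuts the range of $\lambda$ at a level $\lambda_n$. Above the cut it uses a Taylor expansion of $f^*$ (Lemma 4.7). Below the cut it confines a second dual variable to a compact interval (Lemma 4.5) and proves Lipschitz bounds in three parameters (Appendix B). Each side of the cut then needs its own concentration argument. We use the same duality formulas and the same textbook probability tools. We also keep one idea of \cite{BS}: the label class carrying the largest loss forces a lower bound on the second dual variable. It is proved in Lemma \ref{lem:rho}. The other steps just listed play no part in the proofs of Theorems \ref{thm:OT} and \ref{thm:f}.

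Earlier guarantees for OT neighborhoods include \cite{LR,AIM,LM}, which work by bounding the optimal multiplier. The device we use instead is classical: a pointwise ordered family of functions has small entropy; see \cite[Example 2.11.16]{vdVW} and \cite[Chapter 9]{Kosorok}. Within DRO, Chen, Fattahi, and Shafiee \cite{CFS} have already used this ordering to discretize the multiplier, in their analysis of online Wasserstein DRO. We claim no novelty for the device itself.

For $f$-divergences without transport, Duchi and Namkoong \cite{DN} treat the Cressie--Read family, and Li \cite{Li} treats general superlinear $f$ by truncating the likelihood ratio. At a fixed $\lambda$, the dual problem is an optimized certainty equivalent. When the utility is Lipschitz, these have been controlled by Rademacher contraction \cite{LPS} and by the Wasserstein distance between loss distributions \cite{TGP}. Our reduction is in the same spirit, but it uses the representation of increasing convex functions by hinge functions, familiar from the theory of stochastic orders \cite[Section 4.A]{SS}. This handles all $\lambda$ at once and turns the problem back into an OT problem. We have not seen that reduction elsewhere.

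\section{Background and Main Results}
This section lists the known results that we use and then describes what we prove.

\subsection{Background}
Throughout, $\cZ$ is a Polish space, $\cP(\cZ)$ is its set of Borel probability measures, and $x_+\coloneqq\max\{x,0\}$. The cost function $c:\cZ\times\cZ\to[0,\infty]$ is lower semicontinuous and satisfies $c(z,z)=0$. The OT cost $C(\mu,Q)$ is the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $Q$. For a bounded Borel function $\cL$ and $\lambda>0$, the $c$-transform is
\begin{align}
\cL^c_\lambda(z)\coloneqq\sup_{\tilde z\in\cZ}\{\cL(\tilde z)-\lambda c(z,\tilde z)\}\,.
\end{align}
It is universally measurable in $z$. Directly from the definition, it is convex and non-increasing in $\lambda$, and
\begin{align}\label{eq:basic}
\cL\leq\cL^c_\lambda\leq\sup\cL\,,\qquad
\|\cL^c_\lambda-\widetilde{\cL}^c_\lambda\|_\infty\leq\|\cL-\widetilde{\cL}\|_\infty\,.
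\end{align}

Let $0\leq a<1<b\leq\infty$ and let $f:(a,b)\to\R$ be convex with $f(1)=0$. Extend $f$ to the endpoints by taking limits, and by $+\infty$ outside $[a,b]$. Then $D_f(\eta\|\mu)\coloneqq E_\mu[f(d\eta/d\mu)]$ if $\eta\ll\mu$, and $D_f(\eta\|\mu)\coloneqq\infty$ otherwise. The conjugate $f^*(s)\coloneqq\sup_w\{ws-f(w)\}$ is convex and non-decreasing, and $f^*(s)\geq s$. We write $(f^*)'_+$ for its right derivative, taken to be $+\infty$ outside the interior of $\{f^*<\infty\}$.

The first formula below is due to \cite{BM,GK}; for this generality see \cite[Theorem 1 and Example 2]{ZYG}. The second is from \cite{BE}. They are also the starting point of \cite{BS}.

\begin{proposition}\label{prop:dual}
For every bounded Borel $\cL$, every $\mu\in\cP(\cZ)$, and every $r>0$,
\begin{align}
\sup_{Q:C(\mu,Q)\leq r}E_Q[\cL]&=\inf_{\lambda>0}\{\lambda r+E_\mu[\cL^c_\lambda]\}\,,\label{eq:dual_OT}\\
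\sup_{Q:D_f^c(Q\|\mu)\leq r}E_Q[\cL]&=\inf_{\lambda>0,\,\rho\in\R}\{\lambda r+\rho+\lambda E_\mu[f^*((\cL^c_\lambda-\rho)/\lambda)]\}\,.\label{eq:dual_f}
\end{align}
\end{proposition}

We compare infima of real functions that are bounded below on a common set by means of
\begin{align}\label{eq:inf}
\inf F-\inf G\leq\sup(F-G)\,.
\end{align}

Let $z_1,\dots,z_n$ be i.i.d.\ from $P\in\cP(\cZ)$, with joint law $P^n$ and empirical measure $P_n$. Probabilities of sets not known to be measurable are outer probabilities. We write $N(t,\cH,\|\cdot\|)$ for the least number of closed $t$-balls centered in $\cH$ that cover $\cH$, and omit the norm when it is $\|\cdot\|_\infty$. The next statement is the usual combination of symmetrization, Dudley's entropy integral, and McDiarmid's inequality. Since its numerical constant varies between textbooks, we verify the value $12$ in Appendix \ref{app:Dudley}.

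\begin{proposition}\label{prop:ULLN}
Let $\cH$ be a class of universally measurable functions $\cZ\to[0,\beta]$, each a pointwise limit of a sequence from a fixed countable subclass. Let $K$ be a non-increasing function with $N(t,\cH,L^2(\mu))\leq K(t)<\infty$ for all $t>0$ and $\mu\in\cP(\cZ)$. Put
\begin{align*}
\Phi_\pm\coloneqq\sup_{g\in\cH}\pm(E_P-E_{P_n})[g]\,,\qquad I_n\coloneqq12n^{-1/2}\int_0^\beta\sqrt{\log K(t)}\,dt\,.
\end{align*}
Then, for each sign and every $\epsilon>0$,
\begin{align}\label{eq:ULLN}
P^n(\Phi_\pm\geq I_n+\epsilon)\leq e^{-2n\epsilon^2/\beta^2}\,,\qquad
P^n(\Phi_++\Phi_-\geq2I_n+\epsilon)\leq e^{-n\epsilon^2/(2\beta^2)}\,.
\end{align}
\end{proposition}

\subsection{Summary of the Main Results}
Let $\cG=\{\cL_\theta:\theta\in\Theta\}$ be a class of losses with values in $[0,\beta]$. Denote the two sides of \eqref{eq:dual_OT} with $\cL=\cL_\theta$ by $V_{\theta,r}(\mu)$, and those of \eqref{eq:dual_f} by $V^f_{\theta,r}(\mu)$. Theorems 3.8 and 4.3 of \cite{BS} assert that
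\begin{align}
&P^n\Big(\pm\big(\inf_\theta V_{\theta,r}(P)-\inf_\theta V_{\theta,r}(P_n)\big)\geq2D_n+\epsilon\Big)\leq e^{-2n\epsilon^2/\beta^2}\,,\label{eq:BS_OT}\\
&P^n\Big(\pm\big(\inf_\theta V^f_{\theta,r}(P)-\inf_\theta V^f_{\theta,r}(P_n)\big)\geq\max\{R_n,\widetilde R_n\}+\epsilon\Big)\label{eq:BS_f}\\
&\hspace{4cm}\leq e^{-2n\epsilon^2/\beta^2}+e^{-2n\epsilon^2/(B\beta)^2}+\sum_{y\in\cY}e^{-2n(p_y-p_0)^2}\,.\notag
\end{align}
Here the $p_y$ are the label probabilities, and $p_0$ and $B$ are as in Assumption \ref{as:f} below. The hypotheses of \cite{BS} and the formulas for $D_n$, $R_n$, and $\widetilde R_n$ are recalled in Appendix \ref{app:constants}.

By \eqref{eq:inf}, the differences in \eqref{eq:BS_OT} and \eqref{eq:BS_f} are at most
\begin{align}
\Delta_\pm\coloneqq\sup_{\theta\in\Theta,\,r>0}\pm\big(V_{\theta,r}(P)-V_{\theta,r}(P_n)\big)\,,\qquad
\Delta^f_\pm\coloneqq\sup_{\theta\in\Theta,\,r>0}\pm\big(V^f_{\theta,r}(P)-V^f_{\theta,r}(P_n)\big)\,,
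\end{align}
respectively. Theorems \ref{thm:OT} and \ref{thm:f} bound these two quantities in terms of a single entropy integral, and imply \eqref{eq:BS_OT} and \eqref{eq:BS_f}. With $J\coloneqq\int_0^\beta\sqrt{\log N(t,\cG)}\,dt$, they also give the closed forms
\begin{align}
P^n\left(\Delta_\pm\geq\frac{24(J+\beta)}{\sqrt n}+\epsilon\right)&\leq e^{-2n\epsilon^2/\beta^2}\,,\label{eq:closed_OT}\\
P^n\left(\Delta^f_\pm\geq\frac{36B(J+\beta)}{\sqrt n}+\epsilon\right)&\leq e^{-2n\epsilon^2/(B\beta)^2}+\sum_{y\in\cY}e^{-2n(p_y-p_0)^2}\,.\label{eq:closed_f}
\end{align}

\section{Concentration Inequalities for OT-DRO}\label{sec:OT}
We place no further condition on $c$. The losses are required to satisfy the following.

\begin{assumption}\label{as:OT}
The nonempty class $\cG=\{\cL_\theta:\theta\in\Theta\}$ consists of Borel functions $\cZ\to[0,\beta]$, where $0<\beta<\infty$, and $N(t,\cG)<\infty$ for all $t>0$.
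\end{assumption}

Write $\cL^c_{\theta,\lambda}$ for the $c$-transform of $\cL_\theta$, and let $\cG_c\coloneqq\{\cL^c_{\theta,\lambda}:\theta\in\Theta,\lambda>0\}$. With $k(x)\coloneqq\max\{1,\lceil x^2\rceil\}$, define
\begin{align}\label{eq:K}
\omega=\omega(\cG)\coloneqq\sup_{\theta,\lambda,\lambda'}\|\cL^c_{\theta,\lambda}-\cL^c_{\theta,\lambda'}\|_\infty\leq\beta\,,\qquad
K(t,\cG)\coloneqq\min_{0<s<t}k(\omega/s)\,N(t-s,\cG)\,.
\end{align}
The function $K(\cdot,\cG)$ is finite and non-increasing. We use $\omega$, rather than its upper bound $\beta$, only in order to match the constant $D_n$.

\begin{lemma}\label{lem:cover}
Under Assumption \ref{as:OT}, $N(t,\cG_c,L^2(\mu))\leq K(t,\cG)$ for all $t>0$ and $\mu\in\cP(\cZ)$.
\end{lemma}
\begin{proof}
Fix $s\in(0,t)$ and $\theta$, and write $g_\lambda=\cL^c_{\theta,\lambda}$. For $\lambda\leq\lambda'$ we have $0\leq g_\lambda-g_{\lambda'}\leq\omega$, so
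\begin{align}\label{eq:order}
E_\mu[(g_\lambda-g_{\lambda'})^2]\leq\omega\,(E_\mu[g_\lambda]-E_\mu[g_{\lambda'}])\,.
\end{align}
The means $E_\mu[g_\lambda]$ lie in an interval of length $\omega$. Cut it into $k(\omega/s)$ equal pieces, and choose one $g_\lambda$ for each piece that contains a mean. Since $\omega^2/k(\omega/s)\leq s^2$, \eqref{eq:order} shows that the chosen functions form an $s$-cover of $\{g_\lambda:\lambda>0\}$ in $L^2(\mu)$. Do this for each member of a minimal $(t-s)$-cover of $\cG$. By \eqref{eq:basic}, the union is a $t$-cover of $\cG_c$.
\end{proof}

Now set
\begin{align}
\Phi_\pm(\cG)\coloneqq\sup_{g\in\cG_c}\pm(E_P-E_{P_n})[g]\,,\qquad
I_n(\cG)\coloneqq12n^{-1/2}\int_0^\beta\sqrt{\log K(t,\cG)}\,dt\,.
\end{align}

\begin{theorem}\label{thm:OT}
Under Assumption \ref{as:OT} we have $\Delta_\pm\leq\Phi_\pm(\cG)$, and both bounds in \eqref{eq:ULLN} hold with $\Phi_\pm=\Phi_\pm(\cG)$ and $I_n=I_n(\cG)$. In particular, for all $n\geq1$ and $\epsilon>0$,
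\begin{align}
P^n(\Delta_\pm\geq I_n(\cG)+\epsilon)\leq e^{-2n\epsilon^2/\beta^2}\,.
\end{align}
\end{theorem}
\begin{remark}
Under the hypotheses of \cite{BS}, Proposition \ref{prop:Dn} gives $I_n(\cG)\leq2D_n$, and hence \eqref{eq:BS_OT}.
\end{remark}
\begin{proof}
Applying \eqref{eq:inf} to \eqref{eq:dual_OT} gives $\Delta_\pm\leq\Phi_\pm(\cG)$, because the terms $\lambda r$ cancel. The rest is Proposition \ref{prop:ULLN} for $\cH=\cG_c$, combined with Lemma \ref{lem:cover}. For the countable subclass, take $\lambda$ rational and $\cL_\theta$ in a countable dense subset of $\cG$. This suffices by \eqref{eq:basic} and because $\cL^c_{\theta,\lambda}(z)$ is convex, hence continuous, in $\lambda>0$.
\end{proof}

\subsection{OT-DRO: ERM Bound}
The second bound in \eqref{eq:ULLN} controls approximate minimizers of the empirical problem.

\begin{theorem}\label{thm:OT_ERM}
Let Assumption \ref{as:OT} hold and let $r>0$. Suppose that $\hat\theta:\cZ^n\to\Theta$ satisfies $V_{\hat\theta,r}(P_n)\leq\inf_\theta V_{\theta,r}(P_n)+\epsilon_n^{\opt}$ outside a set of probability at most $\delta_n^{\opt}$. Then, for every $\epsilon>0$,
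\begin{align}
P^n\Big(V_{\hat\theta,r}(P)\geq\inf_\theta V_{\theta,r}(P)+2I_n(\cG)+\epsilon_n^{\opt}+\epsilon\Big)\leq\delta_n^{\opt}+e^{-n\epsilon^2/(2\beta^2)}\,.
\end{align}
\end{theorem}
\begin{proof}
Outside the exceptional set,
\begin{align}\label{eq:ERM}
V_{\hat\theta,r}(P)\leq\inf_\theta V_{\theta,r}(P_n)+\epsilon_n^{\opt}+\Delta_+\leq\inf_\theta V_{\theta,r}(P)+\epsilon_n^{\opt}+\Delta_++\Delta_-\,.
\end{align}
Now apply Theorem \ref{thm:OT}.
\end{proof}

\subsection{Examples}\label{sec:OT_examples}
Taking $s=t/2$ in \eqref{eq:K} gives $K(t,\cG)\leq5(\beta/t)^2N(t/2,\cG)$ for $t\leq\beta$. By Jensen's inequality,
\begin{align}\label{eq:Jensen}
\int_0^\beta\sqrt{\log(A(\beta/t)^m)}\,dt\leq\beta\sqrt{m+\log A}\qquad(A\geq1,\ m\geq0)\,.
\end{align}
As the square root is subadditive and $2+\log5<4$, we obtain $I_n(\cG)\leq24(J+\beta)/\sqrt n$. This proves \eqref{eq:closed_OT}, a bound in which neither $c$ nor $r$ appears. It therefore holds, with the same constants, for the following.
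\begin{enumerate}
\item The hard and soft norm-ball costs used in adversarial training \cite{Madry,Bui}.
\item The $p$-Wasserstein costs, including on unbounded spaces, where the bound on $c$ assumed in \cite{BS} fails.
\item Costs that allow labels to be changed at a finite price.
\end{enumerate}

\section{Concentration Inequalities for DRO with OT-Regularized $f$-Divergences}\label{sec:f}
We turn to the neighborhoods defined by \eqref{eq:Dfc}.

\begin{assumption}\label{as:f}
Assumption \ref{as:OT} holds, together with the following.
\begin{enumerate}
\item $\cZ$ is partitioned into finitely many Borel sets $\cZ_y$, $y\in\cY$, with $p_y\coloneqq P(\cZ_y)>0$, and $c\leq M<\infty$ on each $\cZ_y\times\cZ_y$.
\item The numbers $p_0\in(0,\min_yp_y)$ and $\kappa\in\R$ satisfy $(f^*)'_+(\kappa-M)\geq1/p_0$ and $B\coloneqq(f^*)'_+(\kappa)<\infty$.
\end{enumerate}
\end{assumption}
\begin{remark}
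In classification, $\cZ_y=\cX\times\{y\}$, and $\kappa$ is the number $-\tilde\nu$ of \cite{BS}. We do not need strict convexity of $f$ or any condition on $f^*$ at $-\infty$.
\end{remark}

Define the class of hinged losses
\begin{align}
\cG^+\coloneqq\{(\cL_\theta-v)_+:\theta\in\Theta,\ v\in[0,\beta]\}\,.
\end{align}
A grid for $v$ gives $N(t_2+t_3,\cG^+)\leq\lceil\beta/t_2\rceil N(t_3,\cG)$. Thus $\cG^+$ also satisfies Assumption \ref{as:OT}, and
\begin{align}\label{eq:K_plus}
K(t_1+t_2+t_3,\cG^+)\leq k(\beta/t_1)\,\lceil\beta/t_2\rceil\,N(t_3,\cG)\qquad(t_1,t_2,t_3>0)\,.
\end{align}

\begin{theorem}\label{thm:f}
Let Assumption \ref{as:f} hold. On the event $A_n\coloneqq\{P_n(\cZ_y)\geq p_0\text{ for all }y\}$ we have
\begin{align}\label{eq:reduction}
\Delta^f_\pm\leq B\,\Phi_\pm(\cG^+)\,.
\end{align}
Consequently, for all $n\geq1$ and $\epsilon>0$,
\begin{align}\label{eq:f_main}
P^n\big(\Delta^f_\pm\geq BI_n(\cG^+)+\epsilon\big)\leq e^{-2n\epsilon^2/(B\beta)^2}+\sum_{y\in\cY}e^{-2n(p_y-p_0)^2}\,.
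\end{align}
\end{theorem}
\begin{remark}
Proposition \ref{prop:Rn} shows that $BI_n(\cG^+)\leq\widetilde R_n$ whenever \eqref{eq:BS_f} is not trivially true. Hence \eqref{eq:f_main} implies \eqref{eq:BS_f}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:f}}
In the next two lemmas we fix $\theta$ and $\lambda>0$ and put
\begin{align*}
u\coloneqq\cL^c_{\theta,\lambda}\,,\qquad S\coloneqq\sup_{\cZ}\cL_\theta\,,\qquad\text{so that }0\leq u\leq S\leq\beta\,.
\end{align*}
The first lemma says that only arguments of $f^*$ up to $\kappa$ matter. Its idea comes from \cite[Section 4.1]{BS}.

\begin{lemma}\label{lem:rho}
Let $\mu\in\cP(\cZ)$ satisfy $\mu(\cZ_y)\geq p_0$ for all $y$. Then $H(\rho)\coloneqq\rho+\lambda E_\mu[f^*((u-\rho)/\lambda)]$ has the same infimum over $\rho\geq S-\lambda\kappa$ as over $\R$.
\end{lemma}
\begin{proof}
Put $\rho_0=S-\lambda\kappa$ and $w=(f^*)'_+((u-\rho_0)/\lambda)$, so that $0\leq w\leq B$. Choose $y$ with $\sup_{\cZ_y}\cL_\theta=S$. On $\cZ_y$ we have $u\geq S-\lambda M$, and so $w\geq(f^*)'_+(\kappa-M)\geq1/p_0$ there. Hence $E_\mu[w]\geq1$. For $\rho<\rho_0$, the tangent line inequality for $f^*$ now gives
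\[
H(\rho)-H(\rho_0)\geq(\rho_0-\rho)(E_\mu[w]-1)\geq0\,.\qedhere
\]
\]
\end{proof}

The second lemma removes $f$ from the problem.

\begin{lemma}\label{lem:hinge}
If $\varphi:[0,S]\to\R$ is convex, non-decreasing, and $B$-Lipschitz, then
\begin{align*}
\pm(E_P-E_{P_n})[\varphi(u)]\leq B\,\Phi_\pm(\cG^+)\,.
\end{align*}
\end{lemma}
\begin{proof}
Since $\sup_{\tilde z}\{-\lambda c(z,\tilde z)\}=0$, hinge functions commute with the $c$-transform:
\begin{align}\label{eq:commute}
\big((\cL_\theta-v)_+\big)^c_\lambda(z)=\sup_{\tilde z}\max\{\cL_\theta(\tilde z)-v-\lambda c(z,\tilde z),\,-\lambda c(z,\tilde z)\}=(u(z)-v)_+\,.
\end{align}
Therefore $\pm(E_P-E_{P_n})[(u-v)_+]\leq\Phi_\pm(\cG^+)$ for all $v\in[0,\beta]$. The case $v=\beta$ shows that $\Phi_\pm(\cG^+)\geq0$.

Let $\gamma$ be the positive measure on $[0,S)$ with $\gamma([0,v])=\varphi'_+(v)$. Its mass is at most $B$, and
\begin{align*}
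\varphi(x)=\varphi(0)+\int_0^x\gamma([0,t])\,dt=\varphi(0)+\int(x-v)_+\,\gamma(dv)\qquad(0\leq x\leq S)\,.
\end{align*}
By Fubini's theorem, $\pm(E_P-E_{P_n})[\varphi(u)]=\int\pm(E_P-E_{P_n})[(u-v)_+]\,\gamma(dv)\leq B\,\Phi_\pm(\cG^+)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:f}]
Fix $\theta$ and $r$. On $A_n$, Lemma \ref{lem:rho} applies to both $P$ and $P_n$. For both measures, the infimum in \eqref{eq:dual_f} can therefore be taken over the same set $\{(\lambda,\rho):\lambda>0,\ \rho\geq S-\lambda\kappa\}$. For such a pair and $x\in[0,S]$ we have $(x-\rho)/\lambda\leq\kappa$. Thus $\varphi(x)\coloneqq\lambda f^*((x-\rho)/\lambda)$ is convex, non-decreasing, and $B$-Lipschitz on $[0,S]$. The dual objective is $\lambda r+\rho+E_\mu[\varphi(u)]$, so \eqref{eq:inf} and Lemma \ref{lem:hinge} give \eqref{eq:reduction}.

Hoeffding's inequality gives $P^n(A_n^c)\leq\sum_ye^{-2n(p_y-p_0)^2}$. Theorem \ref{thm:OT}, applied to $\cG^+$ with $\epsilon/B$ in place of $\epsilon$, then gives \eqref{eq:f_main}.
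\end{proof}

\subsection{DRO with OT-Regularized $f$-Divergences: ERM Bound}
The same reduction carries over the guarantee for approximate minimizers.

\begin{theorem}\label{thm:f_ERM}
Let Assumption \ref{as:f} hold and let $r>0$. Suppose that $\hat\theta:\cZ^n\to\Theta$ satisfies $V^f_{\hat\theta,r}(P_n)\leq\inf_\theta V^f_{\theta,r}(P_n)+\epsilon_n^{\opt}$ outside a set of probability at most $\delta_n^{\opt}$. Then, for every $\epsilon>0$,
\begin{align}
&P^n\Big(V^f_{\hat\theta,r}(P)\geq\inf_\theta V^f_{\theta,r}(P)+2BI_n(\cG^+)+\epsilon_n^{\opt}+\epsilon\Big)\\
&\qquad\leq\delta_n^{\opt}+e^{-n\epsilon^2/(2B^2\beta^2)}+\sum_{y\in\cY}e^{-2n(p_y-p_0)^2}\,.\notag
\end{align}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:ERM} holds equally for $V^f$ and $\Delta^f_\pm$. Use \eqref{eq:reduction} on $A_n$, the bound on $\Phi_+(\cG^+)+\Phi_-(\cG^+)$ from Theorem \ref{thm:OT}, and the bound on $P^n(A_n^c)$ above.
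\end{proof}

\subsection{OT-Regularized $f$-Divergence Examples}
Taking $t_1=t_2=t_3=t/3$ in \eqref{eq:K_plus} gives $K(t,\cG^+)\leq40(\beta/t)^3N(t/3,\cG)$ for $t\leq\beta$. Since $3+\log40<9$, \eqref{eq:Jensen} yields $I_n(\cG^+)\leq36(J+\beta)/\sqrt n$, which proves \eqref{eq:closed_f}. The divergence enters this bound only through $B$.
\begin{enumerate}
\item KL divergence: for $f(w)=w\log w$ we have $(f^*)'(s)=e^{s-1}$. The smallest admissible $\kappa$ gives $B=e^M/p_0$.
\item $\alpha$-divergence, $\alpha>1$: for $f(w)=(w^\alpha-1)/(\alpha(\alpha-1))$ we have $(f^*)'(s)=((\alpha-1)s_+)^{1/(\alpha-1)}$. The smallest admissible $\kappa$ gives $B=(p_0^{1-\alpha}+(\alpha-1)M)^{1/(\alpha-1)}$.
\end{enumerate}
If $J<\infty$, the error term is $O(n^{-1/2})$ in both cases. The rate obtained in \cite[Section 4.3]{BS} is $O(\sqrt{\log(n)/n})$.

\section{Conclusions}
The concentration inequalities of \cite{BS} follow from one covering estimate, based on the order relation \eqref{eq:order}, and one reduction, based on the identity \eqref{eq:commute}. The geometry of the cost and the regularity of the loss are not needed in the OT case. In the $f$-divergence case we still rely on a finite partition into sets on which the cost is bounded, in order to prove Lemma \ref{lem:rho}. Thus we do not address the extension, proposed in \cite{BS}, to continuous labels that the adversary cannot change.

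\appendix

\section{Recovering the Constants of Birrell and Shen}\label{app:constants}
Here we compare our error terms with those of \cite{BS}. Both comparisons have the same form. Our covering bound is at most the fourth power of theirs, so our integrand is at most twice theirs, while our prefactor is $12$ and theirs is $24$.

\subsection{The OT Case}
Assumption 3.7 of \cite{BS} consists of our Assumption \ref{as:OT} and the following conditions.
\begin{enumerate}
\item $\cZ=\cX\times\cY$ with $\cX\subset\R^d$ convex, and each $\cL_\theta$ is $L_\cX$-Lipschitz in $x$ for a norm $\|\cdot\|$.
\item There are $\delta\geq0$ and $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ such that $c((x,y),(\tilde x,\tilde y))$ is infinite if $\tilde y\neq y$, is zero if $\tilde y=y$ and $\|\tilde x-x\|\leq\delta$, and is always at least $\psi((\|\tilde x-x\|-\delta)_+)$. Moreover, $c\leq M<\infty$ wherever $c$ is finite.
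\item $\psi^*(s)\coloneqq\sup_{t\geq0}\{st-\psi(t)\}$ is finite for $s>0$ and is $o(s)$ as $s\to0^+$. Hence $\lambda_*(s)\coloneqq\inf\{\lambda>0:\lambda\psi^*(L_\cX/\lambda)\leq s\}$ is finite for $s>0$.
\end{enumerate}
Given positive measurable functions with $h_1(t)+h_2(t)=t$, the constant in \eqref{eq:BS_OT} is
\begin{align*}
D_n\coloneqq12n^{-1/2}\int_0^\beta\sqrt{\log\big(m(t)N(h_1(t),\cG)\big)}\,dt\,,\qquad
m(t)\coloneqq\left\lceil\frac{M\lambda_*(h_2(t))}{2h_2(t)}\right\rceil+1\,.
\end{align*}

\begin{proposition}\label{prop:Dn}
Under these conditions, $I_n(\cG)\leq2D_n$.
\end{proposition}
\begin{proof}
We first show that $\omega\leq M\lambda_*(s)+s$ for every $s>0$. Let $z=(x,y)$ and $\tilde z=(\tilde x,y)$ have finite cost, and put $\ell=(\|\tilde x-x\|-\delta)_+$, so that $\psi(\ell)\leq M$. As in \cite[Lemma 3.3]{BS}, move $\tilde x$ a distance $\ell$ toward $x$. The resulting point $x'$ satisfies $c(z,(x',y))=0$, so $\cL_\theta(x',y)\leq\cL^c_{\theta,\lambda'}(z)$ for every $\lambda'>0$. Hence, for every $\xi>0$ with $\xi\psi^*(L_\cX/\xi)\leq s$,
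\begin{align*}
\cL_\theta(\tilde z)-\cL^c_{\theta,\lambda'}(z)\leq L_\cX\ell\leq\xi\psi(\ell)+\xi\psi^*(L_\cX/\xi)\leq M\xi+s\,.
\end{align*}
Each $\cL^c_{\theta,\lambda}(z)$ is at most the supremum of $\cL_\theta(\tilde z)$ over such $\tilde z$, and the claim follows.

With $s=h_2(t)$ we get $\omega/s\leq2m(t)-1\leq m(t)^2$. Thus $K(t,\cG)\leq\big(m(t)N(h_1(t),\cG)\big)^4$, and integration finishes the proof.
\end{proof}

Theorem \ref{thm:OT} therefore implies \eqref{eq:BS_OT}, which is \cite[Theorem 3.8]{BS}. Replacing $2I_n(\cG)$ by $4D_n$ in Theorem \ref{thm:OT_ERM} gives \cite[Theorem 3.10]{BS}.

\subsection{The OT-Regularized $f$-Divergence Case}
Assumption 4.1 of \cite{BS} adds the following conditions, along with three conditions on the tails of $f^*$ that we do not use.
\begin{enumerate}
\item $\cY$ is finite with at least two elements, each of positive probability, and $c$ is finite whenever the labels agree.
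\item $f$ is strictly convex near $1$, and $s_0\coloneqq f'_+(1)$ lies in the interior of $\{f^*<\infty\}$.
\end{enumerate}
Their theorems allow any $\lambda_n>0$, any $p_0\in(0,\min_yp_y)$, any $\kappa=-\tilde\nu$ with $(f^*)'_+(\kappa-M)\geq1/p_0$, and any positive measurable functions with $h_1(t)+h_2(t)+h_3(t)=t$. If $B=(f^*)'_+(\kappa)$ is infinite, their probability bounds are at least $1$. So suppose $B<\infty$; then Assumption \ref{as:f} holds with $\cZ_y=\cX\times\{y\}$.\footnote{At a right endpoint of $\{f^*<\infty\}$, one may instead read $(f^*)'_+$ as a left limit, as in \cite[Lemma 4.5]{BS}. When that limit is finite it is a subgradient, and Section \ref{sec:f} applies unchanged.} With $\tau\coloneqq\kappa-s_0$, the constants in \eqref{eq:BS_f} are
\begin{align*}
R_n&\coloneqq2\lambda_n\psi^*(L_\cX/\lambda_n)+2\beta\big((f^*)'_+(s_0+\beta/\lambda_n)-(f^*)'_+(s_0)\big)+24n^{-1/2}J\,,\\
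\widetilde R_n&\coloneqq24n^{-1/2}\int_0^{B\beta}\sqrt{\log\big(m_1(t)m_2(t)N(h_3(t)/B,\cG)\big)}\,dt\,,
\end{align*}
where, writing $\bar c$ for the supremum of the finite values of $c$,
\begin{gather*}
m_1(t)\coloneqq\left\lceil\frac{\lambda_nC_1}{2h_1(t)}\right\rceil\,,\qquad
m_2(t)\coloneqq\left\lceil\frac{\lambda_n\tau B}{h_2(t)}\right\rceil\,,\\
C_1\coloneqq f^*(\kappa)-\inf f^*+\sup_{t\geq-\kappa}|t(f^*)'_+(-t)|+B\big(\max\{-s_0,\kappa\}+\bar c\big)\,.
\end{gather*}

\begin{proposition}\label{prop:Rn}
Under these conditions, $R_n>\beta$ or $BI_n(\cG^+)\leq\widetilde R_n$.
\end{proposition}
\begin{proof}
Suppose that $\lambda_n\tau\leq\beta$, so that $s_0+\beta/\lambda_n\geq\kappa$. By strict convexity, $w=1$ is the only maximizer of $ws_0-f(w)$, and so $(f^*)'_+(s_0)=1$. Since $\psi^*\geq0$ and $B\geq1/p_0>2$, we get $R_n\geq2\beta(B-1)>\beta$.

Now suppose that $\lambda_n\tau>\beta$. Taking $t=-\kappa$ in the supremum in $C_1$ shows that $C_1\geq|\kappa|B-s_0B\geq\tau B$. For $0<t<B\beta$, suppressing the argument $t$, it follows that
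\begin{align*}
2\leq\lceil B\beta/h_2\rceil\leq m_2\,,\qquad B\beta/h_1\leq2m_1\leq m_1m_2\,.
\end{align*}
By \eqref{eq:K_plus} with $t_i=h_i/B$,
\begin{align*}
K(t/B,\cG^+)\leq m_1^2m_2^3N(h_3/B,\cG)\leq\big(m_1m_2N(h_3/B,\cG)\big)^4\,.
\end{align*}
Hence $BI_n(\cG^+)=12n^{-1/2}\int_0^{B\beta}\sqrt{\log K(t/B,\cG^+)}\,dt\leq\widetilde R_n$.
\end{proof}

If $R_n>\beta$, the event in \eqref{eq:BS_f} is empty, since every value of $V^f$ lies in $[0,\beta]$. Otherwise \eqref{eq:BS_f} follows from \eqref{eq:f_main}. This proves \cite[Theorem 4.3]{BS}. The same two cases give \cite[Theorem 4.9]{BS}, which is Theorem \ref{thm:f_ERM} with $2\max\{R_n,\widetilde R_n\}$ in place of $2BI_n(\cG^+)$ and with the larger probability bound
\begin{align*}
\delta_n^{\opt}+2e^{-n\epsilon^2/(2\beta^2)}+2e^{-n\epsilon^2/(2B^2\beta^2)}+2\sum_{y\in\cY}e^{-2n(p_y-p_0)^2}\,.
\end{align*}

\section{The Numerical Constant in Proposition \ref{prop:ULLN}}\label{app:Dudley}
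This is the standard chaining argument of Dudley \cite{Dudley}. Fix the sample and let $X_g=n^{-1}\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent random signs. Let $t_j=2^{-j}\beta$ and let $T_j$ be a minimal $t_j$-cover of $\cH$ in $L^2(P_n)$; thus $T_0$ is a single function. Link each member of $T_j$ to a member of $T_{j-1}$ within distance $t_{j-1}=4(t_j-t_{j+1})$. Massart's lemma \cite[Theorem 3.7]{Mohri}, applied to these $|T_j|$ links, gives
\begin{align*}
E_\sigma\max_{T_j}X-E_\sigma\max_{T_{j-1}}X\leq t_{j-1}\sqrt{\frac{2\log K(t_j)}{n}}\leq\frac{4\sqrt2}{\sqrt n}\int_{t_{j+1}}^{t_j}\sqrt{\log K(t)}\,dt\,.
\end{align*}
Sum over $j\geq1$, using $E_\sigma\max_{T_0}X=0$ and $\sup_\cH X\leq\max_{T_j}X+t_j$. By symmetrization \cite[proof of Theorem 3.3]{Mohri} and $8\sqrt2<12$, we obtain $E[\Phi_\pm]\leq2E[\sup_\cH X]\leq I_n$. Changing one sample changes $\Phi_\pm$ by at most $\beta/n$ and $\Phi_++\Phi_-$ by at most $2\beta/n$. McDiarmid's inequality \cite[Theorem D.8]{Mohri} now gives \eqref{eq:ULLN}.

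\end{document}
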